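\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathsf{P}_{\Lambda,\alpha}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Dot Product Graphs Outside Every Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intensity Dot Product Graphs (IDPGs) place latent positions in the non-negative part of the unit ball, a restriction that was introduced as a choice of representation. We show that it excludes some dot product graphs, even if the IDPG may have any dimension and the graph is sparse. For each $m\ge6$ we construct a model in dimension $(m+1)(m+2)/2$ whose latent vectors have norm at most one and non-negative dot products. Let $\Lambda\to\infty$ be the expected number of nodes, and thin the edges so that the mean degree is of order $\Delta$. If $\Delta\ge\Lambda^{5/m}(\log\Lambda)^m$, one explicit test separates this graph from all perennial IDPGs and their mixtures. If $\Delta=o(\Lambda^{5/m})$, an IDPG with a random intensity imitates it in total variation, so no such test exists. The proof rests on an inequality for non-negative functions near point--hyperplane incidences. The inequality also yields, for every $\beta>0$, explicit $N\times N$ matrices of bounded rank whose non-negative rank is at least $N^{1-\beta}$ for arbitrarily large $N$.
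\end{abstract}

\section{Introduction}

A latent-position model has to turn geometry into probabilities, and this forces a decision: where may the positions lie? In a directed Random Dot Product Graph (RDPG) \cite{YS,survey}, each node has a giving (green) vector $g$ and a receiving (red) vector $r$, and the edge $u\to v$ has probability $g_u\cdot r_v$. These numbers are probabilities as soon as norms are at most one and no green vector makes an obtuse angle with a red one. Dalla Riva and Dalla Riva \cite{IDPG} secure both conditions by building their Intensity Dot Product Graphs on $B^D_+$, the non-negative part of the unit ball of $\R^D$. They regard this as a matter of representation that does not constrain the model \cite[Sec.~3.1]{IDPG}.

Several known results show that the choice has some cost. The non-negative rank of a matrix can exceed its rank \cite{CR}, and it can be of order at least $\sqrt N$ for $N\times N$ matrices of rank three \cite{FRT}. There are also finite sets of vectors with no obtuse angle that fit in no orthant \cite{BS,FW}. However, the first obstruction is removed by raising the dimension. The second is removed by also multiplying the edge probabilities by a small constant, which sparse models do anyway. Stronger separations are known when the original rank grows with the size of the matrix \cite{FMPTW,BFPS,KSZ}. They leave open whether a fixed, finite-dimensional model always fits in an orthant once it is made sparse.

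In this paper, we show that it need not, and we find for an explicit family how sparse the graph has to be. There are three contributions.

\begin{enumerate}
\item \textbf{A degree threshold for the orthant constraint.}
For each $m\ge6$ we give a model of dimension $(m+1)(m+2)/2$ that satisfies the norm and angle conditions. With $\Lambda$ expected nodes and degree parameter $\Delta\ge\Lambda^{5/m}(\log\Lambda)^m$, its law is at total variation distance $1-o(1)$ from every mixture of perennial IDPGs, whatever their dimension (Theorem~\ref{thm:test}). With two more logarithmic factors, finite lifetimes are ruled out as well (Corollary~\ref{cor:life}).

\item \textbf{A matching imitation.}
If $\Delta=o(\Lambda^{5/m})$, the distance to mixtures of perennial IDPGs tends to zero (Theorem~\ref{thm:imitate}). The exponent $5/m$ is therefore exact for this class, and it can be arbitrarily small. It cannot be zero: every $d$-dimensional model that satisfies the two conditions is imitated when $\Delta=o(\Lambda^{2/(d+2)})$ (Proposition~\ref{prop:universal}).

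\item \textbf{A nearly maximal separation at bounded rank.}
The same kernel gives explicit $N\times N$ matrices of rank at most $(m+1)(m+2)/2$ and non-negative rank at least $N^{1-5/m-o(1)}$ (Corollary~\ref{cor:matrix}). To our knowledge, earlier lower bounds at bounded rank do not exceed order $\sqrt N$. Kwan, Sauermann and Zhao \cite{KSZ} reach $N^{1-o(1)}$ with a rank $N^{o(1)}$ that tends to infinity.
\end{enumerate}

The main tool, Theorem~\ref{thm:slab}, has the form of Razborov's corruption lemma \cite{Raz} as it is used for non-negative factorizations in \cite{BFPS}. Squared inner products are the standard hard kernel in that literature \cite{FMPTW}. The smoothing effect of projections is classical \cite{Mattila}, and Fourier analysis of point--hyperplane incidences gives communication lower bounds in \cite{KR,HHL}. We also recall a recent announcement, which we have not been able to consult, that four-level quantum systems cannot be simulated exactly with finite classical communication. That statement concerns a complex analogue of our kernel. It should be regarded as a close precedent for the qualitative fact that no constant thinning puts our model in an orthant.

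Section~\ref{sec:models} defines the two model classes and the example. Section~\ref{sec:imitation} constructs the imitation. Section~\ref{sec:obstruction} proves the inequality and applies it to matrices. Section~\ref{sec:test} turns it into a test on one unlabelled graph, and Section~\ref{sec:discussion} lists what remains open. The Appendix proves some elementary rules for factorizations.

\section{Acute models and orthant models}\label{sec:models}

Graphs are directed, loopless and unlabelled. The letters $c,C$ denote positive constants that depend only on the fixed latent model. They may change from line to line.

\subsection{The latent space}

\begin{definition}[Acute model]
An \emph{acute model} is a probability measure $\mu$ on $\R^d\times\R^d$ such that $\|g\|,\|r\|\le1$ and $g\cdot r'\ge0$ for all $(g,r),(g',r')$ in its support. Given $\Lambda>0$ and $\alpha\in(0,1]$, sample $\mathrm{Poisson}(\Lambda)$ nodes with independent positions from $\mu$. Then include each edge $u\to v$ independently with probability $\alpha\,g_u\cdot r_v$. We write $\Law$ for the law of this graph and put $\Delta=\alpha\Lambda$.
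\end{definition}

The expected out-degree of a typical node is a constant multiple of $\Delta$.

\begin{definition}[Orthant model]
An \emph{orthant model with budget $\Gamma\ge1$} consists of a number of nodes, a dimension $D$, and a probability measure on $\R^D_+\times\R^D_+$ on whose support $\|g\|^2,\|r\|^2\le\Gamma$ and $g\cdot r'\le1$. Positions are drawn independently, and edges are then drawn independently with probabilities $g_u\cdot r_v$. Let $\mathcal O_\Gamma$ be the set of all mixtures of the resulting graph laws, and put
\[
\dist_\Gamma(\mathsf P)=\inf_{\mathsf Q\in\mathcal O_\Gamma}\mathrm{TV}(\mathsf P,\mathsf Q).
\]
\end{definition}

A perennial IDPG draws its positions from a Poisson process on $B^D_+\times B^D_+$ and lets every ordered pair interact. Thus $\mathcal O_1$ contains every perennial IDPG of every dimension. It also contains the Cox versions proposed in \cite[Sec.~8.1]{IDPG}, in which the intensity is random. The main case is $\Gamma=1$; larger budgets are used in two corollaries.

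\subsection{The orthant norm}

The following is the non-negative version of the factorization norm $\gamma_2$ \cite{LMSS}.

\begin{definition}[Orthant norm]
For a finite non-negative matrix $W$, let $\gamma_+(W)$ be the infimum of those $\gamma$ for which $W_{ij}=g_i\cdot r_j$ with non-negative vectors, of any finite dimension, satisfying $\|g_i\|^2,\|r_j\|^2\le\gamma$. The least dimension of a non-negative factorization is the \emph{non-negative rank} of $W$.
\end{definition}

\begin{lemma}[Elementary rules]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] $\gamma_+$ is subadditive, positively homogeneous and invariant under transposition.
\item[(b)] Let the entries of $W$ lie in $[0,w]$. If every row has at most $s$ non-zero entries, or if there are at most $s$ distinct non-zero rows, then $\gamma_+(W)\le w\sqrt s$.
\item[(c)] Allowing non-negative functions in an $L^2$ space in place of vectors does not change $\gamma_+$.
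\item[(d)] Let $\mathcal G,\mathcal R\subset\R^D_+$ satisfy $g\cdot r\le1$ on $\mathcal G\times\mathcal R$. After deleting and rescaling coordinates, without changing these dot products, we have $\|g\|^2,\|r\|^2\le\sqrt D$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rules}.

\subsection{A point--hyperplane model}\label{sec:example}

Fix $m\ge6$ and put $k=m-1$. Write points of $\R^m$ as $x=(x',x_m)$ with $x'\in\R^k$, and define
\[
t(x,y)=x_m-y_m+x'\cdot y'.
\]
The equation $t(x,y)=0$ says that the point $x$ lies on a hyperplane indexed by $y$.

On $[0,1]^m\times[0,1]^m$ we have $|t|\le m$, and $t$ is $1$-Lipschitz in each of its $2m$ coordinates. If $x,y$ are independent and uniform on the cube, then $t$ has a density bounded by $1$, even conditionally on $x$ or on $y$. Its unconditional density is at least $c$ on $[-1/4,1/4]$, because $x_m-y_m$ is triangular and $x'\cdot y'\le1/4$ with positive probability. Hence
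\begin{equation}\label{eq:cubic}
c\,w^3\le\E\big[t^2\,\one\{|t|\le w\}\big]\le C\,w^3\qquad(0<w\le1/4).
\end{equation}

Put $d=(m+1)(m+2)/2$, and identify $\R^d$ with the symmetric matrices of order $m+1$ under the trace inner product. Choose a basis $B_1,\dots,B_d$ of this space with $\|B_j\|\le1$ and $0\prec B_1\prec\dots\prec B_d$. A generic small perturbation of the matrices $jI/(2d\sqrt{m+1})$ will do. Choose $\theta>0$ with $2\theta(m+1)I\preceq B_1$, and set
\[
\tilde x=(x_m,1,x'),\qquad \tilde y=(1,-y_m,y'),\qquad
g(x)=\theta\,\tilde x\tilde x^{\top},\qquad r(y)=\theta\,\tilde y\tilde y^{\top}.
\]
Then $g(x)\cdot r(y)=\theta^2t(x,y)^2$, and $g(x),r(y)\preceq B_1/2$ on the unit cube.

\begin{definition}[The model $\mu_m$]
With probability $1/2$ a node is \emph{ordinary}, with position $(g(x),r(y))$ for independent uniform $x,y\in[0,1)^m$. For each $j\le d$, with probability $1/(2d)$ it belongs to the $j$-th \emph{reference species}, with position $(B_j,B_j)$.
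\end{definition}

All these matrices are positive semidefinite with norm at most one, so $\mu_m$ is acute. The smallest case, $m=6$, has $d=28$. The obstruction comes from the ordinary nodes. The reference species let us read coordinates off an unlabelled graph.

\section{Imitation at low degree}\label{sec:imitation}

\subsection{Finite populations}

About $\Lambda$ draws from a population much larger than $\Lambda^2$ are unlikely to contain a repeat. This is the coupling behind finite de Finetti theorems \cite{DF,VA}, and it reduces imitation to factorizing a finite matrix.

\begin{lemma}[From matrices to graphs]\label{lem:population}
Let $\mu$ be acute and $\kappa\in(0,1)$. Suppose that the matrix $W=(g_i\cdot r_j)$ of $N$ independent positions from $\mu$ satisfies $\gamma_+(W)\le CN^{(1-\kappa)/2}$ with probability tending to one. If $\Lambda\to\infty$ and $\Delta=o(\Gamma\Lambda^\kappa)$, then $\dist_\Gamma(\Law)\to0$.
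\end{lemma}

\begin{proof}
Choose $N$ so that $N/\Lambda^2\to\infty$ slowly enough that $C\alpha N^{(1-\kappa)/2}<\Gamma$. Draw a population of $N$ positions. Then draw $\mathrm{Poisson}(\Lambda)$ nodes with independent uniform indices in $\{1,\dots,N\}$, and connect them according to $\alpha W$.

Given that the indices are distinct, the positions of these nodes are independent draws from $\mu$. The graph law is therefore within $\Lambda^2/(2N)$ of $\Law$.

With probability $1-o(1)$ the population satisfies $\gamma_+(\alpha W)<\Gamma$. Given such a population, the graph is generated by a Poisson process whose intensity has mass $\Lambda/N$ at each of the $N$ positions of a non-negative factorization with budget $\Gamma$. Conditioning on this event gives a law in $\mathcal O_\Gamma$.
\end{proof}

Individuals drawn at the same atom count as different nodes. For $\Gamma=1$ the atoms can be spread into densities on $B^D_+\times B^D_+$ at an arbitrarily small cost in total variation. The imitating model is then a perennial IDPG with a random intensity function.

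\begin{proposition}[Every acute model is imitated at some polynomial degree]\label{prop:universal}
Let $\mu$ be an acute model in dimension $d$. If $\Lambda\to\infty$ and $\Delta=o(\Lambda^{2/(d+2)})$, then $\dist_1(\Law)\to0$.
\end{proposition}

\begin{proof}
Put $\delta=N^{-1/(d+2)}$ and split the unit ball into at most $C\delta^{-d}$ cells of diameter at most $\delta$. Let $W^0_{ij}$ be the minimum of $g_{i'}\cdot r_j$ over those $i'$ for which $g_{i'}$ lies in the cell of $g_i$. Then $W^0$ has entries in $[0,1]$ and at most $C\delta^{-d}$ distinct rows, while $W-W^0$ has entries in $[0,\delta]$. By Lemma~\ref{lem:rules},
\[
\gamma_+(W)\le C\delta^{-d/2}+\delta\sqrt N\le CN^{d/(2d+4)}.
\]
Apply Lemma~\ref{lem:population} with $\kappa=2/(d+2)$.
\end{proof}

\subsection{Factorizing the point--hyperplane kernel}

For $p,q\in\R^k$ we have the identity
\begin{equation}\label{eq:split}
t(x,y)=\xi-\zeta+(x'-p)\cdot(y'-q),\qquad
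\xi=x_m+x'\cdot q,\quad \zeta=y_m-p\cdot(y'-q).
\end{equation}
For fixed $p,q$, the number $\xi$ depends only on $x$ and $\zeta$ only on $y$. Both the upper and the lower bound start here.

\begin{lemma}[Multiscale factorization]\label{lem:factor}
Let $0<\delta\le1$, and take finitely many points $x_i,y_j\in[0,1)^m$. Suppose that for each $i$ at most $s$ indices $j$ satisfy $|t(x_i,y_j)|\le(m+2)\delta$. Then
\[
\gamma_+\big((t(x_i,y_j)^2)_{ij}\big)\le C\big(\delta^{(5-m)/2}+\delta^2\sqrt s\,\big).
\]
\end{lemma}

\begin{proof}
For $0<\tau\le m$, define functions of $(p,q,z)\in[-2m,2m]^{2k}\times\R$ by
\begin{align*}
a_x&=\one\{x'-p\in[0,\sqrt\tau]^k,\ \xi-z\in[\tau,2\tau]\},\\
b_y&=\one\{y'-q\in[0,\sqrt\tau]^k,\ z-\zeta\in[0,\tau]\}.
\end{align*}
Their squared $L^2$ norms are at most $C\tau^{1+k/2}$. Let $\psi$ be the density of $1+U_0+U_0'+\sum_{i=1}^kU_iU_i'$, where all variables are independent and uniform on $[0,1]$. It is supported in $[1,m+2]$. Integrating first in $z$ and using \eqref{eq:split} gives
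\[
\langle a_x,b_y\rangle=\tau^{k+1}\psi\big(t(x,y)/\tau\big).
\]
Reversing the signs of $x'-p$, $\xi-z$ and $z-\zeta$ in the definitions produces $\psi(-t/\tau)$ instead. Thus the kernel $\psi(|t|/\tau)$ has a non-negative factorization with squared norms at most $C\tau^{-k/2}$.

By scaling, and since $\psi(|t|/\tau)=0$ for $\tau>|t|$, there is a constant $c_\psi>0$ with
\[
t^2=c_\psi\int_0^m\tau\,\psi(|t|/\tau)\,d\tau\qquad(|t|\le m).
\]
Treat $\tau$ as one more variable of the factors. By Lemma~\ref{lem:rules}(c), the part $\tau\ge\delta$ of the integral has orthant norm at most $C\int_\delta^m\tau^{1-k/2}d\tau\le C\delta^{(5-m)/2}$, because $k\ge5$. The part $\tau<\delta$ lies between $0$ and $t^2$, and vanishes unless $|t|\le(m+2)\delta$. Its orthant norm is at most $C\delta^2\sqrt s$ by Lemma~\ref{lem:rules}(b).
\end{proof}

\begin{theorem}[Imitation below the threshold]\label{thm:imitate}
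Consider $\mu_m$ with $m\ge6$, and let $\alpha\in(0,1]$ and $\Gamma\ge1$ depend on $\Lambda\to\infty$. If $\Delta=o(\Gamma\Lambda^{5/m})$, then $\dist_\Gamma(\Law)\to0$.
\end{theorem}

\begin{proof}
Draw $N$ positions and put $\delta=N^{-1/m}$. Given $x$, the density of $t$ is at most one. By the Chernoff bound and a union bound, with probability $1-o(1)$ the ordinary positions satisfy the hypothesis of Lemma~\ref{lem:factor} with $s=CN\delta$. Their block of $W$ then has orthant norm at most $CN^{1/2-5/(2m)}$. The rest of $W$ is the sum of a matrix with at most $d$ distinct non-zero rows and one with at most $d$ distinct non-zero columns. It contributes at most $2\sqrt d$. Apply Lemma~\ref{lem:population} with $\kappa=5/m$.
\end{proof}

\section{The orthant obstruction}\label{sec:obstruction}

An orthant kernel is a sum of products $f(x)h(y)$ with $f,h\ge0$, one for each coordinate. We measure the mass of such a product in a slab around the incidence set:
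\[
\M_w(f,h)=\iint f(x)\,h(y)\,\one\{|t(x,y)|\le w\}\,dx\,dy.
\]
By \eqref{eq:cubic}, widening a thin slab by a factor $L$ multiplies the mass of the kernel $t^2$ by about $L^3$. We show that for a non-negative product the factor is at most $L$ times a logarithm, up to a small error.

\subsection{Smooth and rough profiles}

For a function $F\ge0$ on $\R$ and an interval $I$, write $F(I)=\int_IF$. Throughout this section, $P$ ranges over polynomials of degree less than $m$, and $\eta=32^{-m}/8$.

\begin{definition}[Smooth and rough]
The function $F$ is \emph{smooth on $I$} if $\int_I|F-P|\le\eta F(I)$ for some $P$. Otherwise it is \emph{rough on $I$}.
\end{definition}

\begin{lemma}[Smooth profiles overlap]\label{lem:overlap}
If $F,H\ge0$ are both smooth on $I$, then $F(I)H(I)\le C|I|\int_IFH$.
\end{lemma}

\begin{proof}
We may assume $I=[0,1]$ and $F(I)=H(I)=1$. The polynomial $P$ that approximates $F$ has $\sup_I|P|\ge1/2$. The Remez inequality \cite{BE} gives
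\[
\sup_I|P|\le(4/|E|)^{m-1}\sup_E|P|
\]
for every $E\subset I$ of positive measure. Hence $|P|<16\eta$ on a set of measure at most $1/8$. By Markov's inequality, $|F-P|>8\eta$ on a set of measure at most $1/8$. Since $F\ge0$, it follows that $F\ge8\eta$ on a set of measure at least $3/4$. The same holds for $H$, so $\int_IFH\ge32\eta^2$.
\end{proof}

For $\ell>0$, the \emph{windows} of scale $\ell$ are the intervals $[(i-1)\ell,(i+2)\ell)$ with $i\in\mathbb Z$. Each real number lies in three windows, and in the middle third of exactly one.

\begin{lemma}[Rough profiles have high frequencies]\label{lem:rough}
For non-negative $F\in L^2(\R)$, summing over windows of scale $\ell$,
\[
\sum_{I:\ F\text{ rough on }I}F(I)^2\le C\ell\int\min(1,\ell|\lambda|)^{2m}\,|\widehat F(\lambda)|^2\,d\lambda.
\]
\end{lemma}

\begin{proof}
Write $F=F_0+F_1$, where $F_0$ contains the frequencies $|\lambda|\le1/\ell$. On a window $I$, let $P$ be a Taylor polynomial of $F_0$ of degree less than $m$. Then
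\[
\|F-P\|_{L^2(I)}\le|I|^m\|F_0^{(m)}\|_{L^2(I)}+\|F_1\|_{L^2(I)}.
\]
If $F$ is rough on $I$, the Cauchy--Schwarz inequality gives $F(I)^2\le\eta^{-2}|I|\,\|F-P\|^2_{L^2(I)}$. Sum over windows and apply Plancherel's theorem.
\end{proof}

\begin{lemma}[Summing over directions]\label{lem:bessel}
Let $Q\subset\R^k$ be an axis-parallel cube of side $s$, let $\varphi\in L^2(Q)$, and let $\omega\ne0$. Then
\[
\sum_{\mathbf n\in\mathbb Z^k}\Big|\int_Q\varphi(x')e^{i\omega\,\mathbf n\cdot x'}dx'\Big|^2\le\Big(s+\frac{2\pi}{|\omega|}\Big)^k\|\varphi\|_2^2.
\]
\end{lemma}

\begin{proof}
Enclose $Q$ in a cube whose side is a multiple of $2\pi/|\omega|$ and at most $s+2\pi/|\omega|$. The exponentials are orthogonal on that cube, so this is Bessel's inequality.
\end{proof}

\subsection{The slab inequality}

\begin{theorem}[Slab inequality]\label{thm:slab}
Let $f,h\in L^2([0,1)^k\times\R)$ be non-negative. Let $\eps=2^{-J}$ with $J\ge1$ an integer, and let $L\ge m$. Then
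\[
\M_{L\eps}(f,h)\le C_*\,JL\,\Big(\M_{m\eps}(f,h)+L^k\eps^{1+k/2}\|f\|_2\|h\|_2\Big),
\]
where $C_*$ depends only on $m$.
\end{theorem}

The proof projects $f$ and $h$ onto a line over pairs of cubes whose sides have product $\eps$. Two smooth projections must put mass in the thin slab. Two rough projections carry little mass. To deal with one smooth and one rough projection, we shrink one cube and enlarge the other until the roughness changes sides.

\begin{proof}
Let $f^*(x)=(2\eps)^{-1}\int_{-\eps}^{\eps}f(x',x_m+z)\,dz$. Then $\|f^*\|_2\le\|f\|_2$ and $\M_{L\eps}(f,h)\le\M_{(L+1)\eps}(f^*,h)$. Call a pair $(x,y)$ \emph{close} if $|t(x,y)|\le(L+1)\eps$. It suffices to bound the mass of the close pairs under $f^*(x)h(y)\,dx\,dy$. We use windows of scale $\ell=2L\eps$.

\smallskip\noindent\textbf{Step 1: Boxes.}
At \emph{level} $j\in\{0,\dots,J\}$, divide the $x'$-cube into dyadic cubes $Q$ of side $2^{-j}$, and the $y'$-cube into dyadic cubes $R$ of side $2^j\eps$. Note that $|Q||R|=\eps^k$. For $x'\in Q$ and $y'\in R$, use \eqref{eq:split} with $p$ and $q$ the lowest corners of $Q$ and $R$. This gives
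\begin{equation}\label{eq:error}
0\le t(x,y)-(\xi-\zeta)\le k\eps.
\end{equation}
The images under $\xi$ and $\zeta$ of $f^*$ on $Q\times\R$ and of $h$ on $R\times\R$ have densities
\[
F_{QR}(z)=\int_Qf^*(x',z-x'\cdot q)\,dx',\qquad
H_{QR}(z)=\int_Rh\big(y',z+p\cdot(y'-q)\big)\,dy'.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trivial}
\|F_{QR}\|_2^2\le|Q|\,\|f^*\|^2_{L^2(Q\times\R)},\qquad
\|H_{QR}\|_2^2\le|R|\,\|h\|^2_{L^2(R\times\R)}.
\end{equation}

A \emph{box} is a triple $(Q,R,I)$ with $I$ a window. It is \emph{$F$-rough} if $F_{QR}$ is rough on $I$, and \emph{$H$-rough} if $H_{QR}$ is rough on $I$. At each level, assign a close pair to the box for which $x'\in Q$, $y'\in R$ and $\xi$ lies in the middle third of $I$. By \eqref{eq:error}, $|\xi-\zeta|\le(L+m)\eps\le\ell$, so $\zeta\in I$ as well. The pairs assigned to a box therefore have mass at most $F_{QR}(I)H_{QR}(I)$.

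\smallskip\noindent\textbf{Step 2: Boxes with two smooth profiles.}
At any one level, the definition of $f^*$ and \eqref{eq:error} give
\[
\sum_{Q,R}\int F_{QR}H_{QR}
=\frac1{2\eps}\iint f(x)h(y)\,\one\{|\xi-\zeta|\le\eps\}\,dx\,dy
\le\frac{\M_{m\eps}(f,h)}{2\eps}.
\]
Apply Lemma~\ref{lem:overlap} and sum over levels. The close pairs that are assigned, at some level, to a box that is neither $F$-rough nor $H$-rough have total mass at most $CJL\,\M_{m\eps}(f,h)$.

\smallskip\noindent\textbf{Step 3: Rough boxes.}
We claim that at every level
\begin{equation}\label{eq:energy}
\sum_{F\text{-rough}}F_{QR}(I)^2\le CL^k\ell\,|Q|\,\|f\|_2^2,\qquad
\sum_{H\text{-rough}}H_{QR}(I)^2\le CL^k\ell\,|R|\,\|h\|_2^2,
\end{equation}
where $|Q|$ and $|R|$ are the volumes of the cubes of that level. Taking the Fourier transform in the last variable,
\[
\widehat{F_{QR}}(\lambda)=\int_Q\widehat{f^*}(x',\lambda)\,e^{-i\lambda x'\cdot q}\,dx'.
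\]
If $Q$ has side $s$, the corners $q$ are distinct points of $(\eps/s)\mathbb Z^k$. Lemma~\ref{lem:bessel} yields
\[
\sum_R|\widehat{F_{QR}}(\lambda)|^2\le|Q|\Big(1+\frac{2\pi}{\eps|\lambda|}\Big)^k\int_Q|\widehat{f^*}(x',\lambda)|^2dx'.
\]
Since $2m\ge k$ and $\ell=2L\eps$, we have
\[
\min(1,\ell|\lambda|)^{2m}\Big(1+\frac{2\pi}{\eps|\lambda|}\Big)^k\le(1+4\pi L)^k.
\]
Now apply Lemma~\ref{lem:rough} and sum over $Q$ to get the first half of \eqref{eq:energy}. For the second half, note that $|\widehat{H_{QR}}(\lambda)|=|\int_R\widehat h(y',\lambda)e^{i\lambda p\cdot y'}dy'|$. The corners $p$ lie on a grid whose spacing is $\eps$ divided by the side of $R$, so the same argument applies.

\smallskip\noindent\textbf{Step 4: The level where roughness changes sides.}
Take a close pair not covered by Step~2. Each of its boxes is $F$-rough or $H$-rough. By considering the first level at which its box is $F$-rough, we see that one of the following holds:
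\begin{enumerate}
\item[(i)] its box at level $0$ is $F$-rough;
\item[(ii)] its box at level $J$ is $H$-rough;
\item[(iii)] for some $j<J$, its box at level $j$ is $H$-rough and its box at level $j+1$ is $F$-rough.
\end{enumerate}

At level $0$ there is only one cube $Q$. By \eqref{eq:trivial}, the sum of $H_{QR}(I)^2$ over all boxes of that level is at most $C\ell\eps^k\|h\|_2^2$. With \eqref{eq:energy} and the Cauchy--Schwarz inequality, the pairs in case (i) have mass at most
\begin{equation}\label{eq:onelevel}
CL^k\ell\,\eps^{k/2}\|f\|_2\|h\|_2.
\end{equation}
At level $J$ there is only one cube $R$, and the same bound follows for case (ii).

For case (iii), fix $j$. Call a box $(Q,R,I)$ of level $j$ and a box $(Q_1,R_1,I_1)$ of level $j+1$ \emph{linked} if some close pair is assigned to both. Then $Q_1\subset Q$ and $R\subset R_1$. The values of $\xi$ at the two levels differ by $x'\cdot(q_1-q)$, where $q_1$ is the lowest corner of $R_1$. This quantity varies by at most $k\eps\le\ell$ as $x'$ ranges over $Q_1$. Hence every box of either level is linked to at most $C$ boxes of the other.

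The pairs assigned to two given linked boxes have mass at most $F_{Q_1R_1}(I_1)\,H_{QR}(I)$. Sum this over linked boxes for which $(Q_1,R_1,I_1)$ is $F$-rough and $(Q,R,I)$ is $H$-rough. By the Cauchy--Schwarz inequality, \eqref{eq:energy} and $|Q_1||R|\le\eps^k$, the sum is again bounded by \eqref{eq:onelevel}.

There are $J+2$ contributions of the form \eqref{eq:onelevel}. Adding them to the bound of Step~2 proves the theorem.
\end{proof}

\subsection{Consequences for matrices}

\begin{corollary}[Bounded rank, nearly full non-negative rank]\label{cor:matrix}
Let $m\ge6$, $\eps=2^{-J}$ and $N=\eps^{-m}$. Let $W$ be the $N\times N$ matrix with entries $t(x,y)^2$, indexed by $x,y\in\eps\mathbb Z^m\cap[0,1)^m$. Its rank is at most $(m+1)(m+2)/2$. For large $J$,
\[
c\,N^{1/2-5/(2m)}(\log N)^{-(m-1)/2}\le\gamma_+(W)\le C\,N^{1/2-5/(2m)},
\]
and the non-negative rank of $W$ is at least $c\,N^{1-5/m}(\log N)^{-(m-1)}$.
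\end{corollary}

\begin{proof}
The rank bound comes from Section~\ref{sec:example}. The upper bound on $\gamma_+$ is Lemma~\ref{lem:factor} with $\delta=\eps$ and $s=CN\eps$.

Take a non-negative factorization with squared norms at most $\gamma$. Extend its coordinates to functions $f_i,h_i$ that are constant on the grid cells and zero outside the unit cube. Then $\sum_i\|f_i\|_2\|h_i\|_2\le\gamma$, and $\sum_if_i(x)h_i(y)$ is the square of a number within $2m\eps$ of $t(x,y)$. By \eqref{eq:cubic}, for $C\le L\le1/(4\eps)$,
\[
\sum_i\M_{L\eps}(f_i,h_i)\ge cL^3\eps^3,\qquad
\sum_i\M_{m\eps}(f_i,h_i)\le C\eps^3.
\]
Summing Theorem~\ref{thm:slab} over $i$ gives $cL^2\eps^3\le CJ(\eps^3+L^k\eps^{1+k/2}\gamma)$. Take $L$ to be a sufficiently large constant times $\sqrt J$. Then $\gamma\ge cJ^{-k/2}\eps^{2-k/2}$, which is the stated lower bound.

Finally, if $W$ has non-negative rank $D$, then Lemma~\ref{lem:rules}(d) applied to $W/m^2$ gives $\gamma_+(W)\le m^2\sqrt D$.
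\end{proof}

\section{Detecting the obstruction in one graph}\label{sec:test}

An observer sees neither positions nor edge probabilities, and the graph has only about $\Lambda$ nodes. To match Theorem~\ref{thm:imitate}, we must nevertheless use the slab inequality on a grid of about $\Lambda^2$ cells. This is possible because the nodes of an orthant model are independent. If no two of them fall in the same cell, their common distribution must be widely spread.

In this section the latent model is $\mu_m$, and we assume
\begin{equation}\label{eq:regime}
\Lambda\to\infty,\qquad \Gamma\ge1,\qquad \Delta\ge\Gamma\,\Lambda^{5/m}(\log\Lambda)^m.
\end{equation}

\subsection{The test}

Let $\eps=2^{-J}$ be the largest power of two with $\eps^m\le1/(\Lambda^2\log\Lambda)$. Divide $[0,1)^m$ into \emph{cells} of side $\eps$, and put
\[
n=\lfloor\Lambda/5\rfloor,\qquad L=L_0\sqrt J,\qquad S=n^2\alpha\eps^3,\qquad S_0=S/\sqrt\Lambda.
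\]
The constant $L_0$ is chosen in the proof of Theorem~\ref{thm:test}. By \eqref{eq:regime}, $S\ge c\Lambda^{1-1/m}$, so $S_0\ge c\Lambda^{1/3}$.

Let $\bar r$ be the mean red vector of $\mu_m$, which is positive definite. Put $\beta_j=B_j\cdot\bar r$ for $1\le j\le d$, and $\beta_0=\beta_1/2$. Then $g(x)\cdot\bar r\le\beta_0<\beta_1<\dots<\beta_d$. Let $c_0$ be one third of the smallest gap between consecutive $\beta_j$.

If the graph has fewer than $4n$ nodes, the test does not reject. Otherwise it chooses four disjoint sets $V_0,V_1,U,V$ of $n$ nodes each, uniformly at random, and proceeds as follows.

\begin{enumerate}
\item \textbf{Find the reference species.} A node of $V_1\cup U\cup V$ is given \emph{class} $j\in\{1,\dots,d\}$ if its out-degree into $V_0$ is within $c_0\alpha n$ of $\beta_j\alpha n$. If some class has no member in $V_1$, the test does not reject.

\item \textbf{Estimate positions.} For an unclassified $u\in U$, let $\hat g_u$ be the matrix such that, for every $j$, the number $\alpha\,\hat g_u\cdot B_j$ is the fraction of the class-$j$ nodes of $V_1$ that receive an edge from $u$. The second row of $g(x)/\theta$ is $\tilde x$, so the second row of $\hat g_u/\theta$ gives an estimate of $x$. Project this estimate onto $[0,1]^m$, choose by a fixed rule a cell whose closure contains the result, and draw the \emph{mark} $X_u$ uniformly from that cell. For an unclassified $v\in V$, define $Y_v$ in the same way from the edges it receives from $V_1$, using that the first row of $r(y)/\theta$ is $\tilde y$. Classified nodes get no mark.

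\item \textbf{Count edges in slabs.} Let $T_w$ be the number of edges $u\to v$ between marked nodes $u\in U$ and $v\in V$ with $|t(X_u,Y_v)|\le w$.
\end{enumerate}

The test \emph{rejects the orthant hypothesis} if all of the following hold:
\begin{enumerate}
\item[(R1)] no two marks $X_u$ share a cell, and no two marks $Y_v$ share a cell;
\item[(R2)] every node meets at most $S_0$ of the edges counted by $T_{L\eps}$;
\item[(R3)] $T_{L\eps}\ge c_1L^3S$ and $T_{m\eps}\le C_1S$.
\end{enumerate}

\begin{lemma}[Power]\label{lem:power}
There are constants $c_1,C_1>0$, independent of $L_0$, such that under \eqref{eq:regime} the test rejects with $\Law$-probability tending to one.
\end{lemma}

\begin{proof}
Each event asserted below holds with probability $1-o(1)$.

The graph has at least $4n$ nodes. Given the position of a node outside $V_0$, its out-degree into $V_0$ is $\mathrm{Bin}(n,\alpha\,g\cdot\bar r)$. By the Chernoff bound, the probability that any node is classified incorrectly is at most $Cne^{-c\Delta}$. So the classes are exactly the reference species, and each has at least $n/(4d)$ members in $V_1$.

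Given all positions, the numbers of edges between a node and the members of a reference species in $V_1$ are binomial. By Bernstein's inequality and a union bound, all estimated coordinates have error at most $C\sqrt{\log\Lambda/\Delta}$. This is less than $\eps$ for large $\Lambda$, because $\Delta^{-1/2}\le\Lambda^{-5/(2m)}$ while $\eps\ge c(\Lambda^2\log\Lambda)^{-1/m}$. Thus each mark is within $2\eps$ of the true point in every coordinate, and
\begin{equation}\label{eq:marks}
|t(X_u,Y_v)-t(x_u,y_v)|\le4m\eps.
\end{equation}
If two marks share a cell, the true points differ by at most $5\eps$ in every coordinate. The probability that such points exist is at most $Cn^2\eps^m=o(1)$. This gives (R1).

Let $T^\circ_w$ count the edges from ordinary $u\in U$ to ordinary $v\in V$ with $|t(x_u,y_v)|\le w$. For $w\le1/4$, its mean is of order $n^2\alpha w^3$ by \eqref{eq:cubic}. Given either endpoint, a pair is counted with probability at most $C\alpha w^3$. Hence
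\[
\Var T^\circ_w\le\E T^\circ_w+C(\E T^\circ_w)^2/n.
\]
Once $L\ge8m$, \eqref{eq:marks} gives $T_{L\eps}\ge T^\circ_{L\eps/2}$ and $T_{m\eps}\le T^\circ_{5m\eps}$. Since $S\to\infty$, Chebyshev's inequality gives (R3) for suitable $c_1,C_1$.

Every edge counted by $T_{L\eps}$ is also counted by $T^\circ_{2L\eps}$. The number of the latter edges at one node is dominated by a binomial variable of mean $CL^3S/n=o(S_0)$. The Chernoff bound and a union bound give (R2).
\end{proof}

\subsection{No orthant model passes the test}

\begin{theorem}[Separation above the threshold]\label{thm:test}
Consider $\mu_m$ with $m\ge6$, and assume \eqref{eq:regime}. For a sufficiently large constant $L_0$, the rejection probability of the test tends to one under $\Law$, and tends to zero uniformly over $\mathcal O_\Gamma$. In particular, $\dist_\Gamma(\Law)\to1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:power}, only the assertion about $\mathcal O_\Gamma$ remains. It suffices to prove a uniform bound for single orthant models with at least $4n$ nodes.

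Condition on the positions in $V_0\cup V_1$ and on the edges inside this set. We may assume that every class is represented in $V_1$. The data $(g_u,X_u)$ for $u\in U$ are now i.i.d., with a special symbol for a missing mark. So are the data $(r_v,Y_v)$ for $v\in V$, and the two families are independent. The marks do not use edges from $U$ to $V$. Given the data, those edges are therefore independent with probabilities $g_u\cdot r_v$. All estimates below are uniform in the model and in the conditioning.

\smallskip\noindent\textbf{Step 1: The marks are spread out.}
Let $\pi$ and $\pi'$ be the sub-probability densities of $X_u$ and $Y_v$. They are constant on cells. Let $p_a$ be the probability that $X_u$ lies in cell $a$, and let $Z$ count the pairs of marks $X_u$ that share a cell. Then
\[
\E Z=\binom n2\eps^m\|\pi\|_2^2,\qquad
\Var Z\le\E Z+n^3\sum_ap_a^3\le\E Z+C(\E Z)^{3/2}.
\]
If $\|\pi\|_2>\log\Lambda$, then $\E Z\ge c\log\Lambda$, and (R1) has probability $o(1)$ by Chebyshev's inequality. The same holds for $\pi'$. We may thus assume
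\begin{equation}\label{eq:spread}
\|\pi\|_2,\ \|\pi'\|_2\le\log\Lambda.
\end{equation}

\smallskip\noindent\textbf{Step 2: From counts to expectations.}
Given the datum of a node in $U\cup V$, the number of its edges counted by $T_{L\eps}$ is binomial. Call the node \emph{heavy} if the mean of this variable exceeds $2S_0$, and \emph{light} otherwise. By the Chernoff bound, the probability that (R2) holds and some node is heavy is at most $2ne^{-S_0/4}=o(1)$.

Let $T'_w$ count those edges in $T_w$ that join two light nodes. Only pairs that share a node are dependent, so
\[
\Var T'_w\le(1+4S_0)\,\E T'_w\qquad(w\le L\eps).
\]
Since $S_0=o(S)$, Chebyshev's inequality shows that (R2) and (R3) hold together with probability $o(1)$, unless
\begin{equation}\label{eq:means}
\E T'_{L\eps}\ge\tfrac12c_1L^3S\qquad\text{and}\qquad\E T'_{m\eps}\le2C_1S.
\end{equation}

\smallskip\noindent\textbf{Step 3: These expectations are impossible.}
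For each coordinate $i$ of the orthant model, define
\begin{align*}
f_i(x)&=\pi(x)\,\E\big[g_{u,i}\one\{u\text{ light}\}\mid X_u=x\big],\\
h_i(y)&=\pi'(y)\,\E\big[r_{v,i}\one\{v\text{ light}\}\mid Y_v=y\big],
\end{align*}
extended by zero outside the unit cube. These functions are non-negative, and $\E T'_w=n^2\sum_i\M_w(f_i,h_i)$. By Jensen's inequality and \eqref{eq:spread}, both $\sum_i\|f_i\|_2^2$ and $\sum_i\|h_i\|_2^2$ are at most $\Gamma\log^2\Lambda$. This bound does not involve the dimension.

Suppose that \eqref{eq:means} holds. Summing Theorem~\ref{thm:slab} over $i$ gives
\[
\tfrac12c_1L^3S\le C_*JL\,\big(2C_1S+n^2L^k\eps^{1+k/2}\,\Gamma\log^2\Lambda\big).
\]
Choose $L_0$ with $c_1L_0^2/2\ge C_*(2C_1+1)$. Then $S\le n^2L^k\eps^{1+k/2}\,\Gamma\log^2\Lambda$. Substituting $S=n^2\alpha\eps^3$ and using $\eps\le\Lambda^{-2/m}$, we obtain
\[
\Delta\le\Lambda L^k\eps^{(m-5)/2}\,\Gamma\log^2\Lambda
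\le C\,\Gamma\Lambda^{5/m}(\log\Lambda)^{(m+3)/2}.
\]
Since $(m+3)/2<m$, this contradicts \eqref{eq:regime} for large $\Lambda$.
\end{proof}

With $\Gamma=1$, the theorem covers every fixed $\alpha>0$. It also covers $\Delta=\Lambda^\beta$ for any $\beta\in(0,1]$, provided that $m>5/\beta$.

\subsection{Dropping the unit ball, and adding lifetimes}

One might keep the orthant and drop the bound on the norms. The cost then appears in the dimension.

\begin{corollary}[Dimension without a norm bound]\label{cor:dimension}
Consider $\mu_m$ with $m\ge6$ and $\Lambda\to\infty$. Suppose that
\[
1\le D\le\alpha^2\Lambda^{2-10/m}(\log\Lambda)^{-2m}.
\]
Then $\Law$ is at total variation distance $1-o(1)$ from every mixture of dot product models with i.i.d.\ positions in $\R^D_+\times\R^D_+$ and dot products at most one.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rules}(d), these mixtures belong to $\mathcal O_\Gamma$ with $\Gamma=\sqrt D$, and \eqref{eq:regime} holds.
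\end{proof}

Conversely, the coupling in Lemma~\ref{lem:population} shows that any $D$ with $D/\Lambda^2\to\infty$ suffices for every acute model, since an $N\times N$ matrix has non-negative rank at most $N$. For dense graphs and large $m$, the model $\mu_m$ is therefore close to the worst possible.

In the intermediate rule of \cite{IDPG}, each individual also has a lifetime interval, and two individuals interact only if their intervals overlap.

\begin{corollary}[Finite lifetimes]\label{cor:life}
Consider $\mu_m$ with $m\ge6$, $\Lambda\to\infty$ and $\Delta\ge\Lambda^{5/m}(\log\Lambda)^{m+2}$. Then $\Law$ is at total variation distance $1-o(1)$ from every mixture of finite-lifetime IDPGs, of any dimension, in which the pairs (position, lifetime interval) are i.i.d.\ given the number of nodes.
\end{corollary}

\begin{proof}
The test examines only $4n\le\Lambda$ nodes. At a cost $O(1/\Lambda)$ in total variation, we may draw them with replacement from an i.i.d.\ population of $N=\lceil\Lambda^3\rceil$ individuals.

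Order this population by birth time. Two intervals overlap exactly when the later birth falls in the earlier individual's interval. The overlap matrix is thus the sum of two zero--one matrices. In the first, each row is a run of consecutive ones; in the second, each column is. A run is a disjoint union of at most $C\log N$ dyadic blocks, and each index lies in at most $C\log N$ such blocks. Using blocks as coordinates, the overlap matrix has orthant norm at most $C\log N$.

Taking tensor products with the positions gives an orthant model with budget $\Gamma=C\log\Lambda$. Condition \eqref{eq:regime} holds for this budget, so Theorem~\ref{thm:test} applies.
\end{proof}

\subsection{Summary}

The table gives the limiting total variation distance to mixtures of perennial IDPGs of unrestricted dimension.

\begin{center}
\begin{tabular}{lll}
\hline
\textbf{Latent model} & \textbf{Degree parameter} & \textbf{Limit}\\
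\hline
Any acute model in dimension $d$ & $\Delta=o(\Lambda^{2/(d+2)})$ & $0$\\
$\mu_m$, $m\ge6$ & $\Delta=o(\Lambda^{5/m})$ & $0$\\
$\mu_m$, $m\ge6$ & $\Delta\ge\Lambda^{5/m}(\log\Lambda)^m$ & $1$\\
\hline
\end{tabular}
\end{center}

\section{Discussion and future directions}\label{sec:discussion}

The choice of $B^D_+$ as latent space is a modelling assumption that a single sparse graph can refute. Our results do not affect the theorems that \cite{IDPG} proves inside that space. They show that covering all acute models requires other cones, such as the positive semidefinite cone used here. Four questions remain open.

\begin{itemize}
\item \textbf{The logarithmic gap.} Theorems~\ref{thm:imitate} and~\ref{thm:test} differ by a factor $(\log\Lambda)^m$. We have not optimized this power, and we do not know whether any logarithm is needed.

\item \textbf{Deterministic intensities.} The separation holds for each single IDPG, but the imitation uses a random intensity. Mixtures are the relevant class when one test must be valid for all IDPGs. Imitation by one deterministic intensity might fail at a lower degree.

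\item \textbf{Dependence on the latent dimension.} For the worst acute model in dimension $d\ge28$, the threshold exponent lies between $2/(d+2)$ and $O(d^{-1/2})$. We know neither its true order nor the least dimension in which no constant thinning suffices.

\item \textbf{Latent densities.} The measure $\mu_m$ is singular. For each $\Lambda$ it can be replaced by an acute model with a density, by moving positions a distance $\Lambda^{-3}$ within the semidefinite cone and the unit ball. This changes the graph law by $o(1)$. The thresholds for densities that do not depend on $\Lambda$ are not determined here.
\end{itemize}

\appendix

\section{Derivation of the elementary rules}\label{app:rules}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Multiplying the green vectors by a scalar and dividing the red vectors by the same scalar shows that $\gamma_+(W)$ is the infimum of $\max_i\|g_i\|\cdot\max_j\|r_j\|$ over non-negative factorizations.

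(a) Concatenating two factorizations adds the matrices and adds the squared norms. Homogeneity and invariance under transposition are immediate.

(b) In the first case, let $g_i$ be the $i$-th row and $r_j$ the $j$-th coordinate vector. In the second case, use one coordinate for each distinct non-zero row. Let $g_i$ indicate which of these rows equals row $i$, with $g_i=0$ for a zero row, and let $r_j$ list their $j$-th entries.

(c) The Gram matrix of finitely many non-negative $L^2$ functions is an integral of matrices $vv^\top$ with $v\ge0$. The finite sums of such matrices form a closed convex cone, because the cone is generated by a compact set of matrices of trace one. So the Gram matrix is itself such a finite sum. It is therefore the Gram matrix of non-negative vectors in finite dimension, with the same norms and dot products.

(d) Delete every coordinate that vanishes on all of $\mathcal G$ or on all of $\mathcal R$. If none remains, there is nothing to prove. Otherwise the condition $g\cdot r\le1$ makes $\mathcal G$ bounded. Let $a$ maximize $\prod_ia_i$ over the closed convex hull of the vectors $(g_i^2)_i$ with $g\in\mathcal G$. All $a_i$ are positive, and the first-order condition at the maximum gives $\sum_ig_i^2/a_i\le D$ for every $g\in\mathcal G$. For $r\in\mathcal R$, non-negativity gives
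\[
\sum_ia_ir_i^2\le\sup_{g\in\mathcal G}\sum_ig_i^2r_i^2\le\sup_{g\in\mathcal G}(g\cdot r)^2\le1.
\]
Replace $g_i$ by $D^{-1/4}g_i/\sqrt{a_i}$ and $r_i$ by $D^{1/4}\sqrt{a_i}\,r_i$. This is the diagonal case of the usual John ellipsoid argument.
\end{proof}

\end{document}
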